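# A CONCAVE VARIATIONAL PRINCIPLE FOR ORDERED ONE-DIMENSIONAL SELF-ORGANIZING MAPS WITH WIDE NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

We identify a quantity which Kohonen's one-dimensional algorithm, once ordered, maximizes in the limit of large networks with wide neighborhoods. It is a pairwise functional of the map from stimuli to winners, and it is concave on ordered maps. Fix a positive $C^1$ neighborhood profile with negative slope, scaled with the network. For every stimuli distribution on $[0,1]$ other than a point mass, the functional then has a unique maximizer. With Robbins–Monro steps, all limit points of the $N$-neuron algorithm lie almost surely within $O(1/N)$ of this optimum, uniformly in the distribution. For each continuous density and all sufficiently large $N$, the equilibrium is unique and the algorithm converges almost surely, without log-concavity. For Gaussian neighborhoods of width $\rho$ with $\sqrt{N\log N}\ll\rho\ll N$, the principle yields the two-thirds magnification law for every distribution that is not purely singular. Finally, for a narrow neighborhood we construct an ordered periodic solution of the mean differential equation. Thus an exact strict Liapunov function does not exist in general.

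*Key words and phrases.* Kohonen algorithm, stochastic approximation, Liapunov function, magnification law.

**1. Introduction.** Kohonen's self-organizing map [15] is defined by a learning rule and not by a criterion to be optimized. What the trained map optimizes, if anything, is one of the oldest questions about it. In dimension one this question is closely tied to two others: whether the final map is determined by the stimuli distribution, and how the neurons are distributed in it.

Consider $N\ge2$ neurons with weights $X^n=(X_1^n,\dots,X_N^n)$ and independent stimuli $v_0,v_1,\dots$ with law $P$ on $[0,1]$. The winner $i^*$ at time $n$ is the neuron whose weight is nearest to $v_n$, with ties going to the smallest index. The update is

$$X_i^{n+1}=X_i^n+\varepsilon_n\gamma_{i-i^*}(v_n-X_i^n),\qquad 1\le i\le N, \tag{1}$$

where $\gamma_{-r}=\gamma_r$ and $1=\gamma_0\ge\gamma_1\ge\dots\ge0$. Throughout, the steps are deterministic and satisfy

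$$0<\varepsilon_n<1,\qquad \sum\varepsilon_n=\infty,\qquad\sum\varepsilon_n^2<\infty. \tag{2}$$

We study the phase after ordering, so we always assume $X^0\in F^+:=\{0\le x_1<\dots<x_N\le1\}$. The descending case follows by relabelling. Unless otherwise stated, $P$ is arbitrary. It may have gaps, atoms or a singular continuous part.

To compare networks of different sizes, place neuron $i$ at $s_i:=(i-1)/(N-1)$ and write

$$\gamma_{i-j}=\Lambda(s_i-s_j). \tag{3}$$

The *profile* $\Lambda:\mathbb R\to[0,1]$ is even, continuous and nonincreasing on $[0,\infty)$, with $\Lambda(0)=1$. Every sequence $\gamma$ has such a representation. For uniqueness we use the following condition, which Gaussian and exponential profiles of any width satisfy.

(H) The restriction of $\Lambda$ to $[0,1]$ is $C^1$, $\Lambda'<0$ on $(0,1]$ and $\Lambda(1)>0$.

Almost sure (a.s.) convergence for uniform stimuli goes back to Cottrell and Fort [8]. Nonuniform stimuli were studied by Bouton and Pagès [5] and Fort and Pagès [12]. Sadeghi [22] showed that the mean differential equation (m.d.e.) is cooperative, and deduced a.s. convergence for continuous positive densities provided the equilibrium is unique. Benaïm, Fort and Pagès [3] proved uniqueness and convergence under a log-concavity assumption; see also the survey [9]. The general theory of cooperative algorithms [2] gives, under further hypotheses, convergence to an ordered arc of equilibria. It neither counts nor locates the equilibria.

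The obstacle singled out in [22] is the lack of a Liapunov function. The mean field is not a gradient [11], and its zeros do not in general minimize the usual distortion measure [21]. Energy functions have therefore been obtained by changing the algorithm, as in [14] and recently [24].

We keep the algorithm and change the unknown. Let $u(v)\in[0,1]$ be the position in the network of the winner for the stimulus $v$. Put $\Psi(z):=\int_0^z\Lambda$ and

$$J(u):=\frac12\iint(v-w)\,\Psi\big(u(v)-u(w)\big)\,P(dv)P(dw). \tag{4}$$

The following formal calculation explains this choice and is not used in the proofs. For a continuum of neurons the m.d.e. reads

$$\partial_tx(s)=\int\Lambda(s-u(w))(w-x(s))P(dw),$$

and $u$ is the inverse of $x$. Differentiating $x(u(v))=v$ gives

$$\partial_tu(v)=u'(v)\int\Lambda\big(u(v)-u(w)\big)(v-w)P(dw).$$

The integral is the $L^2(P)$-gradient of $J$, and $u'\ge0$. So $J$ increases. Moreover $\Psi$ is concave on $[0,\infty)$, so $J$ is concave on nondecreasing maps, whatever $P$ may be.

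We turn this observation into the following results.

- For every $N$, $\gamma$ and $P$, each ordered equilibrium maximizes $J$ over all measurable maps, up to an explicit error. For a fixed Lipschitz profile the relative error is $O(1/N)$. If moreover $P$ has a continuous density, $J$ increases along the m.d.e. up to $O(N^{-2})$ (Theorem 1).
- Under (H), if $P$ is not a point mass, the continuum network has exactly one ascending stationary state. Its winner map is the unique maximizer of $J$ (Theorem 2).
- Under the same assumptions, at every limit point of (1) the winner of each stimulus is a.s. within a bounded number of neurons of the optimal one. The bound depends on neither $N$ nor $P$. For a continuous density and sufficiently large $N$, the algorithm converges a.s. to a unique equilibrium (Theorem 3).
- For neighborhoods that are wide enough but small compared with the network, the limiting density of neurons is proportional to $p^{2/3}$. Here $p$ is the density of the absolutely continuous part of $P$, assumed nonzero (Theorem 4).
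- For each $N\ge6$ there are a narrow neighborhood function and a smooth positive density for which the m.d.e. has a periodic orbit in $F^+$ (Theorem 5).

The exponent $2/3$ was found by Ritter and Schulten [20] through a formal expansion for smooth densities. Corrections for finite widths are given in [19, 10]. Theorem 4 requires no smoothness, and in this respect resembles the theorem of Bucklew and Wise [7] on optimal quantizers.

Several ingredients come from elsewhere. On ordered maps, $J$ belongs to the family of topographic quality measures of Goodhill and Sejnowski [13]. We are not aware of an earlier derivation of $J$ from rule (1). Its concavity is a one-dimensional instance of McCann's displacement convexity [18]. The monotonicity in Section 2 is a pathwise form of the cooperativity found in [22]. We combine it with upper and lower limits in the manner of [1], and with a sliding argument in the manner of [4].

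Section 2 traps the algorithm between two equilibria. Section 3 establishes the variational principle and the convergence theorem. Section 4 treats the distribution of the neurons, and Section 5 constructs the periodic orbit. Section 6 discusses what remains open.

**2. Monotone formulation of the algorithm.** Vectors are compared coordinatewise. For $x\in\bar F^+$ let $b_l:=(x_l+x_{l+1})/2$, $1\le l<N$, and define

$$i_x^+(v):=1+\#\{l:b_l<v\},\qquad i_x^-(v):=1+\#\{l:b_l\le v\},\qquad u_x^\pm(v):=s_{i_x^\pm(v)}.$$

On $F^+$, the index $i^+_x$ is the winner used in (1), and $i_x^-$ corresponds to the opposite rule for ties. Both are nondecreasing in $v$ and nonincreasing in $x$, and

$$v<x_i\ \Rightarrow\ i_x^\pm(v)\le i,\qquad\qquad v>x_i\ \Rightarrow\ i_x^\pm(v)\ge i. \tag{5}$$

The two mean fields are

$$h_i^\pm(x):=\int\Lambda\big(s_i-u_x^\pm(w)\big)(w-x_i)P(dw). \tag{6}$$

An *equilibrium* is a zero in $\bar F^+$ of $h^+$ or of $h^-$. Its *winner map* $u$ is $u_x^+$ or $u_x^-$, respectively. We write $R_i:=\int\Lambda(s_i-u)\,dP$.

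If $P$ has no atoms the two fields coincide, and we drop the signs. The m.d.e. is then $\dot x=h(x)$. If $P$ has a continuous density $p$, then $h$ is $C^1$. Differentiating (6) gives, for $y\in\mathbb R^N$,

$$(Dh(x)y)_i=-R_iy_i+\sum_{l=1}^{N-1}K_{il}\,p(b_l)\frac{y_l+y_{l+1}}2,\qquad K_{il}:=(\gamma_{i-l}-\gamma_{i-l-1})(b_l-x_i)\ge0. \tag{7}$$

LEMMA 1. *Fix $v,\varepsilon\in[0,1]$ and set $(T^\pm x)_i:=x_i+\varepsilon\gamma_{i-i_x^\pm(v)}(v-x_i)$. The maps $T^\pm$ send $\bar F^+$ into itself, and $F^+$ into itself if $\varepsilon<1$. They are nondecreasing, and $T^-\le T^+$.*

PROOF. Let $\alpha,\alpha'$ be the coefficients with which neurons $i$ and $i+1$ move. If the winner is at least $i+1$, then $v\ge x_i$ and $\alpha\le\alpha'$. The new gap is

$$(1-\alpha')(x_{i+1}-x_i)+(\alpha'-\alpha)(v-x_i),$$

a sum of nonnegative terms. The first is positive if $x\in F^+$ and $\varepsilon<1$. The case of a winner at most $i$ is symmetric.

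In each of the asserted comparisons we have states $x\le y$ with respective winners $j\ge j'$. If $x_i\le v\le y_i$, both coordinates stay on their own side of $v$. If $v>y_i$, then $j\ge j'\ge i$ by (5), and so

$$(1-\varepsilon\gamma_{i-j})(v-x_i)\ge(1-\varepsilon\gamma_{i-j'})(v-y_i).$$

These are the distances of the new coordinates from $v$, so their order is preserved. The case $v<x_i$ is symmetric. $\square$

Taking $\varepsilon=1$ and integrating in $v$, we see that $h^-\le h^+$ and that $x\mapsto x+h^\pm(x)$ are nondecreasing self-maps of the complete lattice $\bar F^+$. By Tarski's theorem [23], $h^+$ has a greatest zero $x^+$, and $h^+(y)\ge0$ implies $y\le x^+$. Likewise $h^-$ has a least zero $x^-$, and $h^-(y)\le0$ implies $y\ge x^-$.

LEMMA 2. *With probability one, every limit point $z$ of $\{X^n\}$ satisfies $x^-\le z\le x^+$.*

PROOF. By Lemma 1, $X^n\in F^+$ for all $n$. Hence $X^{n+1}=X^n+\varepsilon_nh^+(X^n)+\varepsilon_n\xi_n$, with bounded martingale differences $\xi_n$. By (2), $\sum\varepsilon_n\xi_n$ converges a.s. Fix such a sample path, and let $y\in\bar F^+$ be the coordinatewise upper limit of $X^n$. We claim that $h^+(y)\ge0$.

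Suppose that $h_i^+(y)=-2c<0$. Let $y^\delta_j:=\min(y_j+\delta,1)$. For each $v$ we have $i^+_{y^\delta}(v)=i^+_y(v)$ when $\delta>0$ is small. Thus $h^+(y^\delta)\to h^+(y)$, and we may fix $\delta$ with $h_i^+(y^\delta)+4\delta\le-c$.

From some time on, $X^n\le y^\delta$, $\varepsilon_n\le\delta$, and all sums of consecutive terms $\varepsilon_n\xi_n$ have norm at most $\delta$. At such times, if $X_i^n\ge y_i-3\delta$, monotonicity gives

$$h_i^+(X^n)\le h_i^+(y^\delta)+y_i^\delta-X_i^n\le-c.$$

Since $\sum\varepsilon_n=\infty$, the coordinate $X^n_i$ eventually falls below $y_i-3\delta$. Every later excursion above this level starts below $y_i-2\delta$ and has negative drift, so it stays below $y_i-\delta$. This contradicts the definition of $y_i$.

Therefore $y\le x^+$. The same argument applies to the lower limit, using $h^+\ge h^-$ and the continuity of $h^-$ from below. $\square$

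**3. Variational analysis of the mean differential equation.** By a *map* we mean a Borel function $u:[0,1]\to[0,1]$. Let $J^*$ be the supremum of $J$ over all maps. Introduce

$$\mu(dv,dw):=(w-v)\mathbf 1_{\{v<w\}}P(dv)P(dw),\qquad\Delta u(v,w):=u(w)-u(v),$$

so that $J(u)=\int\Psi(\Delta u)\,d\mu$. The total mass of $\mu$ is $d:=\frac12\iint|v-w|\,dP\,dP\le\frac14$. By the triangle inequality, $\int|w-y|P(dw)\ge d$ for every $y$. Finally, put

$$H_u(s,v):=\int\Lambda(s-u(w))(v-w)P(dw),\qquad G_u(v):=H_u(u(v),v).$$

LEMMA 3. (i) *If $u$ and $\tilde u$ are nondecreasing maps, then*

$$J(\tilde u)\le J(u)+\int G_u\,(\tilde u-u)\,dP. \tag{8}$$

*Under* (H), *equality implies $\Delta\tilde u=\Delta u$ $\mu$-a.e.*

(ii) *For every map $u$ there is a nondecreasing map $\tilde u$ with $J(\tilde u)\ge J(u)$. Under* (H), *the inequality can be made strict unless $u$ agrees $P$-a.e. with a nondecreasing map.*

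PROOF. (i) The function $\Psi$ is concave on $[0,1]$, and strictly so under (H). Hence

$$\Psi(\Delta\tilde u)\le\Psi(\Delta u)+\Lambda(\Delta u)\,\Delta(\tilde u-u)\qquad\mu\text{-a.e.}$$

Integrating and using the evenness of $\Lambda$ gives (8).

(ii) Let $(V,S)$ be a random pair in $[0,1]^2$ with $V\sim P$, and let $(V',S')$ be an independent copy. Since $\Psi$ is odd,

$$I(V,S):=\tfrac12E[(V-V')\Psi(S-S')]=E[V\Phi(S)],\qquad\Phi(s):=E\Psi(s-S').$$

The function $\Phi$ is nondecreasing and depends only on the law of $S$. Hoeffding's covariance identity [16] shows that, among bounded pairs with given marginals, the expected product is maximal exactly for the comonotone coupling.

Let $(\tilde V,\tilde S)$ be comonotone, with the same marginals as $(V,u(V))$. Then $I(\tilde V,\tilde S)\ge I(V,u(V))=J(u)$. The function $\tilde u(v):=E[\tilde S\mid\tilde V=v]$ has a nondecreasing version. Since $\tilde V<\tilde V'$ implies $\tilde S\le\tilde S'$, the conditional Jensen inequality gives $J(\tilde u)\ge I(\tilde V,\tilde S)$.

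If $J(\tilde u)=J(u)$, then $(V,\Phi(u(V)))$ is comonotone. Under (H), $\Phi$ is strictly increasing on $[0,1]$, so $u$ is nondecreasing on a set of full measure. $\square$

The next lemma says that an equilibrium almost satisfies the first-order conditions for maximizing $J$. For $s\in[0,1]$ define

$$\omega(s):=\max\Big\{|\Lambda(s)-\Lambda(s')|:s'\in[0,1],\ |s-s'|\le\frac1{N-1}\Big\}.$$

At the points $s_i$ this is at most $\bar\omega:=\max_{0\le r\le N-2}(\gamma_r-\gamma_{r+1})$.

LEMMA 4. *Let $u$ be the winner map of an equilibrium $x$, and set*

$$e(v):=\int\omega\big(|u(v)-u(w)|\big)|v-w|P(dw).$$

*If $u(v)<1$, then $G_u(v)\le e(v)$. If $u(v)>0$, then $G_u(v)\ge-e(v)$.*

PROOF. The equilibrium equations say that $H_u(s_j,v)=R_j(v-x_j)$ for all $j$ and $v$. Suppose $u(v)=s_i$ with $i<N$. Then $v\le x_{i+1}$ by (5), so $H_u(s_{i+1},v)\le0$. Therefore

$$G_u(v)\le H_u(s_i,v)-H_u(s_{i+1},v)\le e(v).$$

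The second assertion follows in the same way from $v\ge x_{i-1}$. $\square$

THEOREM 1. *Let $N$, $\Lambda$ and $P$ be arbitrary.*

(i) *The winner map $u$ of every equilibrium satisfies*

$$J^*-J(u)\le2\int\omega(\Delta u)\,d\mu\le\frac{4\bar\omega}{\Psi(1)}\,J^*. \tag{9}$$

(ii) *If $P$ has a continuous density $p$, then along every solution of the m.d.e. in $\bar F^+$,*

$$\frac d{dt}J(u_{x(t)})\ge\frac1{2(N-1)}\sum_{l=1}^{N-1}p(b_l)\,\dot b_l^{\,2}-\frac12\|p\|_\infty\,\bar\omega^2. \tag{10}$$

PROOF. (i) By Lemma 4, $G_u(\tilde u-u)\le e$ for every map $\tilde u$. Lemma 3 then gives

$$J^*-J(u)\le\int e\,dP=2\int\omega(\Delta u)\,d\mu\le2d\bar\omega.$$

Let $\bar v$ be the mean of $P$. Testing $J$ on the indicator of $(\bar v,1]$ gives

$$J^*\ge\tfrac12\Psi(1)\int|w-\bar v|P(dw)\ge\tfrac12\Psi(1)d,$$

and (9) follows.

(ii) Increasing $b_l$ transfers mass from neuron $l+1$ to neuron $l$ at rate $p(b_l)$. Hence $\partial J/\partial b_l=p(b_l)A_l/(N-1)$, where

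$$A_l:=(N-1)\int\big[\Psi(s_{l+1}-u(w))-\Psi(s_l-u(w))\big](w-b_l)P(dw).$$

On the other hand, (6) gives

$$\dot b_l=\int\frac{\Lambda(s_l-u(w))+\Lambda(s_{l+1}-u(w))}2(w-b_l)P(dw)+\frac{x_{l+1}-x_l}4(R_l-R_{l+1}).$$

The integral differs from $A_l$ by at most $\bar\omega/2$, and the last term has modulus at most $\bar\omega/4$. Thus

$$A_l\dot b_l\ge\tfrac12\dot b_l^{\,2}-\tfrac12(A_l-\dot b_l)^2\ge\tfrac12\dot b_l^{\,2}-\tfrac12\bar\omega^2.$$

Multiply by $p(b_l)/(N-1)$ and sum over $l$. $\square$

REMARK 1. For a fixed Lipschitz profile, $\bar\omega=O(1/N)$. For a Gaussian neighborhood of width $\rho\le N$ neurons, the relative error in (9) is $O(N/\rho^2)$. For a step neighborhood $\bar\omega=1$, and the last bound in (9) gives no information.

We now pass to a continuum of neurons. If $x:[0,1]\to[0,1]$ is continuous and strictly increasing, let $u_x(v)$ be the unique $s$ that minimizes $|v-x(s)|$. We call $x$ an *ascending stationary state* if

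$$\int\Lambda(s-u_x(w))(w-x(s))P(dw)=0\qquad\text{for all }s\in[0,1]. \tag{11}$$

THEOREM 2. *Assume* (H), *and suppose that $P$ is not a point mass. Then there is exactly one ascending stationary state $x^*$. Its winner map $u^*$ maximizes $J$ over all maps, and every maximizer equals $u^*$ $P$-a.e.*

PROOF. *Existence.* For each $N$ take an equilibrium, with winner map $u^N$. By Helly's theorem, $u^N\to u$ pointwise along a subsequence. Define

$$x^N(s):=\frac{\int\Lambda(s-u^N(w))\,w\,P(dw)}{\int\Lambda(s-u^N(w))P(dw)},$$

and define $x$ from $u$ by the same formula. The denominators are at least $\Lambda(1)$, so $x$ is continuous and $x^N\to x$ uniformly. The numbers $x^N(s_i)$ are the equilibrium weights. Consequently $x$ is nondecreasing, and (5) gives

$$v<x(s)\Rightarrow u(v)\le s,\qquad v>x(s)\Rightarrow u(v)\ge s.$$

Suppose that $x(s)=x(s')=y$ with $s<s'$. Then

$$\int\big[\Lambda(s'-u(w))-\Lambda(s-u(w))\big](w-y)P(dw)=0.$$

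We have $u(w)\le s$ for $w<y$ and $u(w)\ge s'$ for $w>y$. So the integrand is positive for every $w\ne y$, which is impossible. Hence $x$ is strictly increasing, $u=u_x$, and (11) holds.

*Optimality.* Let $x^*$ be any ascending stationary state, with winner map $u^*$. Put $R(s):=\int\Lambda(s-u^*)\,dP>0$. By (11),

$$G_{u^*}(v)=R(u^*(v))\,\big(v-x^*(u^*(v))\big). \tag{12}$$

This vanishes on $[x^*(0),x^*(1)]$. It is negative to the left of this interval, where $u^*=0$, and positive to the right, where $u^*=1$. Thus $G_{u^*}(\tilde u-u^*)\le0$ for every map $\tilde u$, and Lemma 3 gives $J(u^*)=J^*$.

*Uniqueness.* Let $\tilde u$ be a maximizer. By Lemma 3(ii) we may take it nondecreasing. Equality must hold in (8) with $u=u^*$, and the integral there must vanish. Hence $\Delta\tilde u=\Delta u^*$ $\mu$-a.e., and $\tilde u=u^*$ $P$-a.e. on $[0,x^*(0))$.

This interval has positive mass, because $x^*(0)$ is a mean of $P$ with positive weights. Pairing its points with those of $[x^*(0),1]$ gives $\tilde u=u^*$ $P$-a.e. In particular, any two ascending stationary states have the same winner map a.e. By (11) they coincide. $\square$

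For the convergence theorem, write $\ell:=-\Lambda'$ on $[0,1]$ and set

$$\kappa:=\max\ell,\qquad c:=\min_{0\le s\le1}\big(\ell(s)+\ell(1-s)\big)>0,\qquad C:=\frac{4\kappa}{c\,\Lambda(1)^2}.$$

These constants depend only on the profile.

THEOREM 3. *Assume* (H), *and suppose that $P$ is not a point mass.*

(i) *For every $N\ge2$, with probability one every limit point $z$ of $\{X^n\}$ satisfies*

$$\sup_{v}|u_z^\pm(v)-u^*(v)|\le\frac C{N-1},\qquad\max_i|z_i-x^*(s_i)|\le\frac{\kappa C}{\Lambda(1)(N-1)}. \tag{13}$$

(ii) *If $P$ has a continuous density $p$ on $[0,1]$, there is $N_0=N_0(p,\Lambda)$ such that for $N\ge N_0$ the m.d.e. has exactly one equilibrium in $\bar F^+$, and $X^n$ converges to it with probability one.*

PROOF. Let $y=\int gw\,dP/\int g\,dP$ be a weighted mean with $\Lambda(1)\le g\le1$. All values of $x^*$ and all equilibrium weights are of this form. The integrals of $g(w-y)_+$ and $g(y-w)_+$ are equal, and their sum is at least $\Lambda(1)d$. Together with Jensen's inequality, this gives

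$$\int(w-y)_+dP\ge\beta,\qquad\int(y-w)_+dP\ge\beta,\qquad\int|w-y|\,dP\le\frac{2d}{\Lambda(1)}, \tag{14}$$

where $\beta:=\Lambda(1)d/2>0$.

(i) Let $x$ be an equilibrium with winner map $u$, and suppose that $\tau:=\sup(u^*-u)>0$. Given $0<\delta<\tau$, choose $v$ such that $s:=u(v)$ and $s^*:=u^*(v)$ satisfy $s^*-s\ge\tau-\delta$. Then $s^*>0$ and $s<1$, so $x^*(0)<v\le x_N$.

By convexity, the last bound in (14) holds with $v$ in place of $y$. Also $G_{u^*}(v)\ge0$ by (12). Lemma 4 therefore yields

$$\int\big[\Lambda(s-u(w))-\Lambda(s^*-u^*(w))\big](v-w)P(dw)=G_u(v)-G_{u^*}(v)\le\frac{2d\kappa}{\Lambda(1)(N-1)}. \tag{15}$$

We bound the integrand from below. By the definition of $\tau$,

$$0\le s-u(w)\le s^*-u^*(w)+\delta\quad(w<v),\qquad 0\le u^*(w)-s^*\le u(w)-s+\delta\quad(w>v).$$

So the integrand is everywhere at least $-\kappa\delta$. At the two ends there are better bounds.

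- For $w<x^*(0)$ we have $u^*(w)=0$, and the integrand is at least $[\Lambda(s)-\Lambda(s^*)](x^*(0)-w)$.
- For $w>x_N$ we have $u(w)=1$, and the integrand is at least $[\Lambda(1-s^*)-\Lambda(1-s)](w-x_N)$.

By (14), the left side of (15) is thus at least $\beta c(\tau-\delta)-\kappa\delta$. Letting $\delta\to0$ gives $\tau\le C/(N-1)$. Reflecting both the stimuli and the network gives the same bound for $\sup(u-u^*)$.

Next, the equilibrium equations and (11) give

$$R_i\,(x_i-x^*(s_i))=\int\big[\Lambda(s_i-u(w))-\Lambda(s_i-u^*(w))\big](w-x^*(s_i))P(dw).$$

Since $R_i\ge\Lambda(1)$, the second bound in (13) holds for $x$.

Apply these estimates to $x^-$ and $x^+$. If $x^-\le z\le x^+$, then $u^+_{x^+}\le u_z^\pm\le u^-_{x^-}$. Hence (13) holds for every such $z\in\bar F^+$, and Lemma 2 finishes the proof of (i).

(ii) Since $P$ has no atoms, we may differentiate (11) for $0<s<1$. Writing $\zeta:=(x^*)'$, we get

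$$R(s)\zeta(s)=\int\ell(|s-u^*(w)|)\,|w-x^*(s)|\,P(dw).$$

Thus $\zeta$ extends continuously to $[0,1]$. Substitute $w=x^*(t)$ on $[x^*(0),x^*(1)]$, and use (14) on the two remaining intervals. This gives

$$R(s)\zeta(s)\ge\int_0^1\ell(|s-t|)\,|x^*(t)-x^*(s)|\,p(x^*(t))\,\zeta(t)\,dt+c\beta. \tag{16}$$

In particular $\zeta>0$. Put $\zeta^N:=(\zeta(s_i))_{i\le N}$, and let $z$ lie on the segment from $x^-$ to $x^+$. At $z$ the coefficients in (7) are

$$K_{il}=|b_l-z_i|\int_{s_l}^{s_{l+1}}\ell(|s_i-t|)\,dt.$$

Apply (7) with $y=\zeta^N$. By (13) and uniform continuity, $R_i-R(s_i)\to0$, and the sum in (7) differs from the integral in (16) at $s=s_i$ by $o(1)$. Both estimates are uniform in $i$ and $z$. So for large $N$, every coordinate of $Dh(z)\zeta^N$ is at most $-c\beta/2$.

Let $A$ be the average of $Dh$ over the segment, and let $y:=x^+-x^-\ge0$. Then $Ay=0$, and $A$ has nonnegative off-diagonal entries. If $y\ne0$, let $i$ attain $t:=\max_j y_j/\zeta^N_j>0$. We obtain

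$$0=(Ay)_i\le t\,(A\zeta^N)_i<0,$$

a contradiction. Hence $x^-=x^+$, and Lemma 2 gives the convergence. $\square$

REMARK 2. Part (ii) verifies, for these profiles and large $N$, the uniqueness hypothesis of Theorem 4 in [22]. The density may have any number of modes and may vanish on intervals.

**4. Final distribution of the neurons.** We now let the neighborhood become small relative to the network. Fix a profile $\lambda$ with

$$m:=\frac12\int_0^\infty z^2\lambda(z)\,dz<\infty,$$

and let $\Lambda(z)=\lambda(z/\sigma)$. The function $\theta(z):=\int_z^\infty\lambda$ is bounded, convex and nonincreasing on $[0,\infty)$, and $\int_0^\infty z\theta(z)\,dz=m$. For nondecreasing maps $u$,

$$J(u)=\sigma\theta(0)d-\sigma^3L_\sigma(u),\qquad L_\sigma(u):=\sigma^{-2}\int\theta(\Delta u/\sigma)\,d\mu. \tag{17}$$

Let $L_\sigma^*$ be the infimum of $L_\sigma$ over nondecreasing maps. In this section $p$ denotes the density of the absolutely continuous part of $P$. Put

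$$Z:=\int_0^1p^{2/3}\,dv\le1,\qquad U(v):=\frac1Z\int_0^vp^{2/3}\quad(\text{if }Z>0).$$

The proof of the next lemma follows the usual pattern of $\Gamma$-convergence [6].

LEMMA 5. *For every $P$, $L_\sigma^*\to mZ^3$ as $\sigma\to0$. If $Z>0$, $\sigma_k\to0$, and $u_k$ are nondecreasing maps with $L_{\sigma_k}(u_k)\to mZ^3$, then $u_k\to U$ uniformly.*

PROOF. *Lower bound.* Let $\sigma_k\to0$, and let nondecreasing maps $u_k$ converge pointwise to $u$. We claim that

$$\liminf_k L_{\sigma_k}(u_k)\ge m\int_{\{p>0\}}\frac{p^2}{(u')^2}\,dv, \tag{18}$$

where $u'$ is the a.e. derivative. To the right of 1, extend $p$ by zero and the maps by their values at 1. Discarding the singular part of $P$ and substituting $w=v+\sigma_kt$ gives

$$L_{\sigma_k}(u_k)\ge\int_0^\infty t\int_0^1p(v)p(v+\sigma_kt)\,\theta(z_k(v))\,dv\,dt,\qquad z_k(v):=\frac{u_k(v+\sigma_kt)-u_k(v)}{\sigma_k}.$$

Fix $t>0$ and $M>0$, and let $q:=\min(p,M)$. Then $q(\cdot)q(\cdot+\sigma_kt)\to q^2$ in $L^1$. On an interval $I=[a,a']$ we have $\int_Iz_k\le t\,(u_k(a'+\sigma_kt)-u_k(a))$. Jensen's inequality therefore gives

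$$\liminf_k\int_I\theta(z_k)\,dv\ge|I|\,\theta\Big(t\,\frac{u(a'+)-u(a)}{|I|}\Big).$$

Replace $q^2$ by its averages on the dyadic intervals of generation $j$, and apply this inequality on each of them. Since $\theta$ is bounded, the replacement error tends to zero as $j\to\infty$, uniformly in $k$. The difference quotients tend to $u'$ a.e. We conclude that

$$\liminf_k\int_0^1 q(v)q(v+\sigma_kt)\theta(z_k(v))\,dv\ge\int_0^1q^2\,\theta(tu')\,dv.$$

Fatou's lemma in $t$, followed by $M\to\infty$, proves (18).

Since $\int_0^1u'\le1$, Hölder's inequality shows that the right side of (18) is at least $mZ^3$. When $Z>0$, equality requires $u'=p^{2/3}/Z$ a.e. As $u$ is nondecreasing with values in $[0,1]$, this forces $u=U$.

*Upper bound.* Let $\pi:=p^{2/3}/Z$ if $Z>0$, and $\pi:=1$ otherwise. For $0<\eta<\frac12$ consider the probability measure

$$\nu:=\big((1-2\eta)\pi+\eta\big)\,dv+\eta P.$$

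Let $f$ and $g$ be the densities of $P$ and of Lebesgue measure with respect to $\nu$. Both are at most $1/\eta$. The quantile function $y$ of $\nu$ is Lipschitz and maps $[0,1]$ onto itself. It carries Lebesgue measure to $\nu$, so $y(s')-y(s)=\int_s^{s'}g(y(r))\,dr$.

Let $S$ have density $\varphi:=f\circ y$, extended by zero outside $[0,1]$. Then $V:=y(S)$ has law $P$. Let $u(v)$ be the midpoint of $y^{-1}(\{v\})$. This map is nondecreasing, and $u(V)=E[S\mid V]$. By the conditional Jensen inequality,

$$L_\sigma(u)\le\int_0^\infty\theta(t)\int\varphi(s)\varphi(s+\sigma t)\,\frac{y(s+\sigma t)-y(s)}\sigma\,ds\,dt.$$

The inner integral is at most $t\eta^{-3}$. As $\sigma\to0$ it tends to

$$t\int\varphi^2y'\,ds=t\int f^2g\,d\nu=t\int_0^1f^2\,dv.$$

Comparing absolutely continuous parts in $P=f\nu$ gives $f=p/((1-2\eta)\pi+\eta+\eta p)$ Lebesgue-a.e. Hence $\int f^2dv\le Z^3/(1-2\eta)^2$. Dominated convergence, followed by $\eta\to0$, shows that $\limsup L^*_\sigma\le mZ^3$.

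The two bounds and Helly's theorem give $L_\sigma^*\to mZ^3$. In the second assertion they give $u_k\to U$ pointwise. This convergence is uniform, since the $u_k$ are monotone and $U$ is continuous. $\square$

THEOREM 4. *Suppose that $P$ is not purely singular. Let $\gamma_r=\lambda(r/\rho_N)$ with $\rho_N/N\to0$, and assume one of the following:*

(a) *$\lambda$ is a Lipschitz profile with $m<\infty$, and $\rho_N/N^{3/4}\to\infty$;*

(b) *$\lambda(z)=e^{-z^2/2}$ and $\rho_N^2/(N\log N)\to\infty$;*

(c) *$\lambda(z)=e^{-|z|}$ and $\rho_N^2/N\to\infty$.*

*Then there are numbers $\delta_N\to0$, independent of $X^0$ and of the steps, such that with probability one every limit point $z$ of the $N$-neuron algorithm satisfies*

$$\sup_{0\le v\le1}\left|\frac{\#\{i:z_i\le v\}}N-\frac{\int_0^vp^{2/3}}{\int_0^1p^{2/3}}\right|\le\delta_N.$$

PROOF. Write $\rho=\rho_N$ and $\sigma=\rho/(N-1)$. For each $N$ let $x^N$ be an equilibrium with winner map $u^N$. Suppose that

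$$\omega(\sigma z)\le\frac A\rho\,\theta(z)+B\qquad(0\le z\le1/\sigma). \tag{19}$$

Then the first inequality in (9), together with (17), gives

$$L_\sigma(u^N)\le L_\sigma^*+\frac{2AN}{\rho^2}L_\sigma(u^N)+\frac{BN^3}{2\rho^3}. \tag{20}$$

We check (19) for large $N$. In case (a), take $A=0$ and $B=\operatorname{Lip}(\lambda)/\rho$. In case (c), take $A=3$ and $B=0$.

In case (b), let $T:=4\sqrt{\log N}$, so that $T\le\rho$ for large $N$. If $z\le T$ and $|z'-z|\le1/\rho$, then

$$|\lambda'(z')|\le3(1+z)e^{-z^2/2}\le C_1(1+z)^2\theta(z),$$

by the standard lower bound for the Gaussian tail, with $C_1$ an absolute constant. If $z>T$, then $\omega(\sigma z)\le\lambda(T-1)\le N^{-4}$. So (19) holds with $A=O(\log N)$ and $B=N^{-4}$.

In all three cases $AN/\rho^2\to0$ and $BN^3/\rho^3\to0$. By (20) and Lemma 5, $L_\sigma(u^N)\to mZ^3$ and $u^N\to U$ uniformly. By (5),

$$\#\{i:x_i^N<v\}\le1+(N-1)u^N(v)\le1+\#\{i:x_i^N\le v\}.$$

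Since $U$ is continuous, the empirical distribution functions of $x^N$ also converge uniformly to $U$. Apply this to $x^-$ and $x^+$, and use Lemma 2. $\square$

REMARK 3. Theorem 4 applies across gaps in the support. Separated clusters share the neurons in proportion to their integrals of $p^{2/3}$, whatever the initial allocation. The singular part of $P$ has no effect on the limit, even if it carries most of the mass.

**5. Periodic solutions of the mean differential equation.** It is natural to ask whether some other function is strictly monotone along the m.d.e., with no error term as in (10). In general there is none.

We use Hopf's theorem [17] in the following form. Let a smooth one-parameter family of vector fields have a common equilibrium. Suppose that, at some parameter value, a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed, and that no other eigenvalue lies on the axis. Then nonconstant periodic orbits occur arbitrarily near the equilibrium, for parameters arbitrarily near that value.

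THEOREM 5. *Let $N\ge6$, $\gamma_1=2\eta$, $\gamma_2=\gamma_3=\eta$ and $\gamma_r=0$ for $r\ge4$. For every sufficiently small $\eta>0$ there is a positive $C^\infty$ density on $[0,1]$ for which the m.d.e. has a nonconstant periodic solution in $F^+$. For this density, no function on $F^+$ is strictly monotone along all nonconstant solutions.*

PROOF. Fix $x$ with $0<x_1<\dots<x_N<1$ whose half-gaps $a_l:=(x_{l+1}-x_l)/2$ satisfy $a_1=a_3\ne a_5$. We choose the density so that $x$ is an equilibrium and undergoes a Hopf bifurcation.

*Masses and moments.* The matrix $\Gamma:=[\gamma_{i-j}]$ equals $I+O(\eta)$. Define

$$(P_j):=R\,\Gamma^{-1}(1,\dots,1)^T,\qquad(Q_j):=R\,\Gamma^{-1}x,$$

with the scalar $R$ chosen so that $\sum P_j=1$. For small $\eta$, the numbers $R$ and $P_j$ are positive, and $Q_j/P_j$ lies in the interior of the $j$th cell of $x$. Any density with these cell masses $P_j$ and first moments $Q_j$ has $h(x)=0$ and $R_i=R$ for all $i$.

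If such a density has $p(b_l)=tq_l$ for all $l$, then (7) reads

$$Dh(x)=-RI+tK\operatorname{diag}(q)M,\qquad(My)_l:=(y_l+y_{l+1})/2. \tag{21}$$

The nonzero eigenvalues of $K\operatorname{diag}(q)M$ are those of $\operatorname{diag}(q)MK$, with the same multiplicities.

*Choice of $q$.* For distinct $j,l\in\{1,3,5\}$, formula (7) gives

$$(MK)_{jj}=(1-2\eta)a_j,\qquad(MK)_{jl}=\frac\eta2\big(|b_l-b_j|-a_j\big).$$

Define a $3\times3$ matrix $W$, indexed by $\{1,3,5\}$, as follows. Its off-diagonal entries are

$$W_{jl}:=\frac{|b_l-b_j|-a_j}{2a_j}>0.$$

Choose $z_1,z_3,z_5>0$ with $z_jz_l=\sqrt{W_{jl}W_{lj}}$ for $j\ne l$, and set $W_{jj}:=z_j^2$. The cycle products $\pi_+:=W_{13}W_{35}W_{51}$ and $\pi_-:=W_{31}W_{53}W_{15}$ are different, because

$$8a_1a_3a_5(\pi_+-\pi_-)=(b_3-b_1-a_1)(a_5-a_1)(b_3-b_1).$$

The matrices $W$ and $zz^T$ have the same diagonal and the same products of opposite entries. Both cycle products of $zz^T$ equal $\sqrt{\pi_+\pi_-}$. Therefore

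$$\det(rI-W)=r^2(r-|z|^2)-\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2.$$

This cubic has exactly one real root, which is simple and exceeds $|z|^2$. The other two roots are nonreal, and have negative real part because the three roots sum to $|z|^2$.

Set $q_j:=(1+\eta z_j^2)/((1-2\eta)a_j)$ for $j\in\{1,3,5\}$, and for the moment set $q_j:=0$ otherwise. The other rows of $\operatorname{diag}(q)MK$ then vanish, and its principal block on $\{1,3,5\}$ is $I+\eta W+O(\eta^2)$. For small $\eta$ this block has a real eigenvalue $r_0$ and a nonreal pair $r_1,\bar r_1$, with $0<\operatorname{Re}r_1<r_0$.

Now replace the zero entries of $q$ by sufficiently small positive numbers. These properties persist, and all other eigenvalues have real part less than $\operatorname{Re}r_1$. Hence the matrices (21) satisfy the spectral hypotheses of Hopf's theorem at $t_0:=R/\operatorname{Re}r_1$.

*The densities.* Take a positive smooth function with values $t_0q_l$ at the points $b_l$ and with very small integral. Add a nonnegative smooth bump inside each cell so as to obtain mass $P_j$ and first moment $Q_j$. Call the result $p_0$.

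Choose also a smooth function $\chi$ with $\chi(b_l)=q_l$ whose integral and first moment vanish on every cell. For $t$ near $t_0$, the function $p_0+(t-t_0)\chi$ is a positive smooth density. For this density $x$ is an equilibrium with Jacobian (21), and the field depends smoothly on the state and on $t$. Hopf's theorem completes the proof. $\square$

**6. Conclusion.** The question of a Liapunov function for the ordered Kohonen algorithm has two answers. For a finite network there need not be a strict one, even with a smooth positive density. For large networks with a fixed profile satisfying (H), the concave functional (4) takes its place. It determines the final map up to a bounded number of neurons for every nondegenerate stimuli distribution, and it makes log-concavity unnecessary. This is consistent with [11] and [21]. The limiting ascent takes place in a state-dependent metric, and $J$ is quadratic in $P$, whereas distortion measures are linear in $P$.

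For a general $P$ and finite $N$ we have located the limit points but have not proved convergence. The constant in Theorem 3(i) grows quickly as the profile narrows, and the threshold $N_0$ in Theorem 3(ii) depends on the density. We do not claim that the width conditions of Theorem 4 are sharp. For purely singular $P$, Lemma 5 shows that $L_\sigma^*\to0$, so a different normalization is needed to find the distribution of the neurons. Finally, the proofs use the order of the real line throughout, and they say nothing about the ordering phase or about higher dimensions.
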